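# A Short Proof of the Length Bound for Leading a Best-Response Teammate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an ad hoc team may have to accept short-term losses in order to lead an adaptive teammate to the best joint action. Stone, Kaminka, and Rosenschein showed that in a fully cooperative $x\times y$ matrix game, with a teammate that deterministically best-responds to the agent's last action, optimal leading takes at most $\min(x,y)$ steps. This paper proves their theorem in one paragraph, with no case analysis. A single matrix formula shows that the bound is attained in every dimension except $1\times1$. We also show that the extension they conjectured for longer memories fails for a teammate that remembers two actions.

## 1 Introduction

Agents that meet without prior coordination can often influence one another only by acting. Consider a robot whose partner always adjusts to whatever the robot did last. If the robot knows a better way to do their joint task, it can adopt it at once and suffer one badly coordinated round, or it can bring its partner along in several smaller steps. To plan, it needs to know how many steps could ever be worthwhile.

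Stone, Kaminka, and Rosenschein [1] answered this question for a fully cooperative matrix game in which *Agent A* has $x$ actions, and *Agent B* has $y$ actions and deterministically best-responds to A's previous action. Their main theorem bounds the length of optimal sequences by $\min(x,y)$. They prove the bounds $x$ and $y$ separately, each by locating a repeated action and cutting out part of the sequence.

In this paper, we obtain both bounds from one count. Along an optimal sequence, the cost that remains is determined by B's next best response, and it strictly decreases until it reaches zero. There are at most $\min(x,y)$ different best responses, so there are at most that many steps.

Section 2 sets up the model and gives an example. Section 3 contains the proofs, first for the main theorem and its tightness, and then for teammates with longer memory or random actions. Section 4 compares the arguments with earlier work, and Section 5 concludes.

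## 2 Formalism and Example

We use the model of [1], naming actions by their indices. At each step, Agent A selects a row $i\in\{0,\dots,x-1\}$ and Agent B selects a column $j\in\{0,\dots,y-1\}$ of a real matrix $M$. The team receives $M[i,j]$. If $m^*$ is the largest entry of $M$, the *loss* of this joint action is
$$c(i,j)=m^*-M[i,j]\ge 0 .$$
Every nonnegative matrix $c$ with a zero entry arises in this way, from $M=-c$.

Agent B has a memory size *mem* and a random action rate $\epsilon$. With probability $1-\epsilon$, it plays a column of least total loss against A's last *mem* actions. Otherwise it plays a uniformly random column. As in [1], the best response is a function of the remembered actions, so ties are broken by an arbitrary fixed rule.

Through Section 3.1 we take $\mathit{mem}=1$ and $\epsilon=0$, and write $BR(i)$ for the best response to row $i$. A *sequence* $S=[(i_0,j_0),(i_1,j_1),\dots]$ starts from a prescribed joint action. For $t\ge1$, Agent A chooses $i_t$ freely, while
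$$j_t=BR(i_{t-1}).$$
The *cost* of $S$ is the sum of its losses, and $S$ is *optimal* if no sequence with the same start costs less. The *length* $L(S)$ is the least $t$ such that all losses from step $t$ on are zero. We write $L(M)$ for the greatest length of any optimal sequence from any start.

Optimal sequences exist and have finite length. Indeed, repeatedly playing a row that contains $m^*$ gives a finite cost. Since the matrix has finitely many positive losses, only finitely many costs lie below any given bound, and a sequence of finite cost has finitely many steps of positive loss.

For example, consider the following losses, for which $BR(i)=i$.

| $c$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| **0** | 0 | 1 | 4 | 9 |
| **1** | 1 | ½ | 1 | 4 |
| **2** | 4 | 1 | ½ | 1 |
| **3** | 9 | 4 | 1 | ½ |

From $(3,3)$, jumping to row 0 gives $[(3,3),(0,3),(0,0),\dots]$, of length 2 and cost $9\frac12$. Moving one row at a time gives $[(3,3),(2,3),(1,2),(0,1),(0,0),\dots]$, of length 4 and cost $3\frac12$.

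## 3 Analysis of Optimal Sequences

We divide the analysis according to the teammate's behavior. Section 3.1 proves the main theorem and its tightness (Theorems 1 and 2 of [1]). Sections 3.2 and 3.3 are supplements and are not needed for those proofs.

### 3.1 Deterministic Teammate with 1-Step Memory

**Theorem 1.** *If $\mathit{mem}=1$ and $\epsilon=0$, then every $x\times y$ payoff matrix $M$ satisfies $L(M)\le\min(x,y)$.*

*Proof.* Let $V(j)$ be the least total loss that A can achieve from a moment at which B is about to play column $j$. Take an optimal sequence, of length $L$. From any step $t\ge1$ on, it loses exactly $V(j_t)$, since otherwise A could improve it. Each step $t$ with $1\le t<L$ has positive loss: after a step of loss zero, A could repeat its row forever and B's best response would lose nothing more. Hence
$$V(j_1)>V(j_2)>\dots>V(j_L).$$
So $j_1,\dots,j_L$ are distinct values of $BR$, and a function from $x$ rows to $y$ columns takes at most $\min(x,y)$ values. ∎

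The proof allows any number of entries equal to $m^*$, and it applies to every optimal sequence, not just a shortest one. It also gives a sharper bound: $L(M)$ is at most the number of distinct best responses.

For tightness, we extend the example of Section 2. A $1\times1$ matrix has $L(M)=0$, so that case must be excluded, both here and in Theorem 2 of [1].

**Theorem 2.** *If $\mathit{mem}=1$ and $\epsilon=0$, then for every $(x,y)\ne(1,1)$ there is an $x\times y$ payoff matrix $M$ with $L(M)=\min(x,y)$.*

*Proof.* Let $c(i,j)=(j-i)^2$, except that $c(i,i)=\frac12$ for $i>0$. Then $BR(i)=\min(i,y-1)$, and
$$c(i,j)\ge j-BR(i),\quad\text{with equality exactly when } j=i+1 \text{ or } i=j=0 .$$
For $j>i$ this says $(j-i)^2\ge j-i$, and for $j\le i$ the right side is at most zero.

Put $n=\min(x,y)$ and start at $(x-1,y-1)$, so that step 0 has positive loss and $j_1=n-1$. A sequence of finite cost eventually stays at $(0,0)$, so
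$$\sum_{t\ge1}c(i_t,j_t)\ \ge\ \sum_{t\ge1}(j_t-j_{t+1})\ =\ n-1 .$$
Equality holds exactly when A plays $i_t=j_t-1$ while $j_t>0$, and row 0 thereafter. This sequence is therefore the unique optimal one. It reaches $(0,0)$ at step $n$, so its length is $n$. Theorem 1 now gives $L(M)=n$. ∎

### 3.2 Longer Teammate Memory

When $\mathit{mem}>1$, a start also specifies the actions that B remembers, and B's next column need not determine the remaining cost. Conjecture 1 of [1] proposes that, for $\epsilon=0$, Theorem 1 nevertheless extends to
$$L(M)\le(\min(x,y)-1)\cdot\mathit{mem}+1 .$$
This fails because A can be forced to pass through many *pairs* of actions.

**Theorem 3.** *If $\mathit{mem}=2$ and $\epsilon=0$, then for every even $k\ge2$ there is a payoff matrix $M$ with $2k+1$ rows and $L(M)\ge k^2+1$.*

For $k=6$ the length is at least 37, while the conjecture allows at most 25.

*Proof.* The complete bipartite graph $K_{k,k}$ is connected and has even degrees. It therefore has an Euler circuit $v_0,v_1,\dots,v_T$, where $T=k^2$. Put $P_0=\{v_0\}$, and let $P_t=\{v_{t-1},v_t\}$ be the $t$-th edge for $1\le t\le T$.

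The rows are the $2k$ vertices and one goal row $g$. The columns are all sets $P$ of one or two vertices. Set
$$c(v,P)=|P|\ \ (v\in P),\qquad c(v_{t+1},P_t)=4\ \ (0\le t<T),\qquad c(g,P_T)=0,$$
and let every other loss be $K=4T+1$.

If A's last two actions are vertices $u,v$, then B's unique best response is $\{u,v\}$. For $u=v$, this is the only column of loss 1 in row $u$. For $u\ne v$, it has total loss 4, while any other column omits $u$ or $v$ and has total loss at least 5. The unique best response to $v_T,g$, and also to $g,g$, is $P_T$.

Start at $(v_0,P_0)$ with both remembered actions equal to $v_0$. Playing $v_1,\dots,v_T,g,g,\dots$ costs $4T$ after step 0. Hence an optimal sequence never incurs loss $K$. It must eventually play $g$, and can do so only against $P_T$.

Give $P_t$ rank $t$, and give all other columns rank 0. We claim that, until $g$ is played, the rank of B's column rises by at most one per step.

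- From $P_t$ with $t<T$, the next column is a subset of $P_t\cup\{v_{t+1}\}$. The graph has no triangles, so any edge in this set is $P_t$ or $P_{t+1}$.
- From a column outside $P_0,\dots,P_T$, the next column is a subset of it. It is thus not an edge, and has rank 0.

The rank is 0 at step 1, so the only zero loss, at $(g,P_T)$, cannot occur before step $T+1$. ∎

### 3.3 Teammate Non-Determinism

For $\epsilon>0$, costs and lengths are defined in [1] by recording B's intended column and replacing $M$ with the expected payoffs
$$E[i,j]=(1-\epsilon)M[i,j]+\epsilon\mu_i ,$$
where $\mu_i$ is the mean of row $i$ of $M$.

**Corollary 1.** *With these definitions, Theorems 1–3 hold for every $0\le\epsilon<1$.*

*Proof.* Scaling a matrix by a positive number and adding a constant to each row changes no best response, for any memory size. So the problem for $M$ with rate $\epsilon$ is the deterministic problem for $E$. Every real matrix $E$ occurs: the two matrices have the same row means, so we may take $M[i,j]=(E[i,j]-\epsilon\mu_i)/(1-\epsilon)$. Thus the upper bound and both constructions carry over. ∎

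## 4 Related Work

The model and the statements of Theorems 1 and 2 are due to Stone, Kaminka, and Rosenschein [1]; see also the later journal article [2]. The proofs in [1] are the simplest earlier ones that we know.

Their upper bound compares the best sequences of length at most $n$ and at most $n+1$. It uses two arguments by contradiction, one removing the steps between two uses of a row and the other the steps between two uses of a column. Their second argument already contains the fact that B's columns do not repeat. Our simplification is to observe that these columns all lie in the image of $BR$, which makes the row argument unnecessary, and to read their distinctness from the strict decrease of $V$, which removes the excision and the length-restricted optima. The use of $V$ is Bellman's principle of optimality [3].

The staircase shape of the optimal sequence in Theorem 2 also comes from [1]. There it is forced by prohibitive losses and verified by reasoning backwards from the goal, with separate cases for $x=y$, $x<y$, and $x>y$. Squared losses let one telescoping inequality handle all dimensions. Certifying a shortest path by such an inequality is the standard method of potentials. The extension of Theorems 1 and 2 to $\epsilon<1$ is stated in [1], with the remark that the construction becomes more complicated. Corollary 1 supplies it by a change of variables.

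Agmon and Stone [4] give a graph model for leading several teammates, a setting in which the best joint action may be unreachable. Chakraborty and Stone [5] study cooperation with a teammate whose policy depends on a Markovian state. Viewing the teammate as a system to be steered through its states is thus well established. Matrices that force a long path without shortcuts, as in Theorem 3, also appear in lower bounds for learning in identical-interest games [6]. We know of no earlier counterexample to the conjecture of [1].

## 5 Conclusion and Future Work

For a deterministic teammate with one step of memory, the bound $\min(x,y)$ is a count of best responses: the remaining cost is a function of the teammate's next response, and it falls at every step until it is zero. Squared losses show that this count is tight outside the $1\times1$ case.

With two steps of memory, optimal sequences can have length quadratic in $\min(x,y)$. Our example uses quadratically many columns, so it does not settle the conjectured bound for square matrices by itself. Determining the exact maximum length in terms of $x$, $y$, and *mem* is left for future work.
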